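\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\klin}{\kappa_{\mathrm{lin}}}

\title{\Large\bf Optimal back-off in economic model predictive control with zone tracking under small Gaussian disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the economic cost of keeping a disturbed process in a target zone. We consider a controllable linear system with measured state, a polytopic zone, a convex cost and nondegenerate Gaussian disturbances of size $\theta$. The zone may be violated with long-run frequency $\exp(-\rho^2/2\theta^2)$. For fixed $\rho$ below a feasibility threshold and $\theta\to0$, the least average cost over all causal controllers is, up to $O(\theta)$, the best steady-state cost in an explicitly constructed economic zone. A nominal economic model predictive control (EMPC) scheme attains it. If the cost is affine and the optimum is a regular vertex, this steady-state cost exceeds the nominal optimum by $\kappa\rho+o(\rho)$, and we relate $\kappa$ to the zeros of the active constraints. It equals the bound imposed by the delays alone if and only if no real zero greater than one has a nonnegative output direction. It equals the classical minimum-variance value if and only if there is no zero outside the unit circle. Otherwise all linear time-invariant controllers are suboptimal, by a factor that can be arbitrarily large. A closed formula is given for a single non-minimum-phase zero. In the absence of such a real zero, the delay bound is also exact to first order for smooth, strictly dissipative nonlinear systems with delays of at most one step and small truncated Gaussian disturbances.
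\end{abstract}

\noindent{\bf Keywords:} Predictive control; zone tracking; back-off; chance constraints; performance limitations; non-minimum-phase zeros.

\section{Introduction}

Economic model predictive control (EMPC) uses the operating cost of a process as its stage cost \cite{angeli}. The most profitable steady state usually lies on a constraint, so a disturbed process has to be run at some distance from it. This back-off is paid for at every sampling instant. Building on \cite{liu}, Decardi-Nelson and Liu \cite{dl} proposed to create the back-off without robust online optimization. Their controller predicts with the nominal model and tracks a robust control invariant subset of the target zone, whose size is set by a risk factor; see also \cite{huang}. They proved convergence for small disturbances, and found in simulations that the average performance first improves and then deteriorates as the tracked zone grows. The risk factor was left to tuning. It remained open which zone should be tracked, how much profit must be given up at a given risk, and whether a more elaborate controller could do better.

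The classical way to price a back-off uses linear feedback: one minimizes the variance of a constrained variable and then moves its mean towards the limit \cite{astrom}. Variance is accordingly the standard benchmark for control loops \cite{harris}, and back-off calculations for linear controllers are well developed \cite{narraway,peng}. In this theory the delays and all non-minimum-phase zeros limit performance \cite{astrom,seron}. Tube-based and stochastic EMPC schemes also derive their constraint tightening from a linear gain \cite{bayer,schiessl}. The recent analysis in \cite{schiessl} includes a lower bound over general policies under stochastic dissipativity, which is verified there for quadratic costs when the unconstrained stationary optimum satisfies the constraints. Dynamic programming yields optimal chance-constrained policies over finite horizons \cite{schmid}, but no structural formula for their cost. The fourth-order optimality of nominal MPC in \cite{messerer} concerns unconstrained problems.

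In this work the comparison is with all causal controllers, over an infinite horizon and with active constraints. Several known ideas are used. Small-noise escape probabilities are governed by a game against the disturbance energy \cite{dupuis}, and static programs with rare chance constraints have deterministic limits \cite{blanchet}. Our zone recursion adapts the standard one for invariant sets \cite{blanchini}. Real unstable zeros are known to force undershoot \cite{lau}, and positive real eigenvalues obstruct controllability with nonnegative inputs \cite{evans}. The architecture of a risk factor, an invariant economic zone and a nominal EMPC comes from \cite{dl}. Our results concern small disturbances and exponentially small risk. They are:
\begin{itemize}
\item The optimal long-run cost of a controllable linear Gaussian system with a polytopic zone and a convex cost, up to one standard deviation of the disturbance times a constant, and a nominal EMPC scheme that attains it (Theorems~\ref{thm:lower} and \ref{thm:upper})
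\item For an affine cost with a regular vertex optimum, necessary and sufficient conditions for the price of the back-off to equal the delay bound or the minimum-variance value, and a formula for a single non-minimum-phase zero (Theorem~\ref{thm:zeros})
\item Bounds for smooth, strictly dissipative nonlinear systems with small truncated Gaussian disturbances and delays of at most one step, which coincide when no real zero greater than one has a nonnegative direction (Theorem~\ref{thm:nl})
\end{itemize}

Section 2 formulates the problem. Section 3 describes the controller and the zones, and Section 4 contains the main results and their proofs. An example is solved in Section 5, and Section 6 concludes.

\section{Preliminaries}

\subsection{Notation}

The Euclidean norm of a vector or of a square-summable sequence is $|\cdot|$, and $\Ball(p,\mu)$ is the closed ball of radius $\mu$ around $p$. Inequalities between vectors are componentwise, and $a_+=\max\{a,0\}$. The probability that a standard normal variable exceeds $t$ is $Q(t)$. The letter $C$ denotes constants that may change from line to line. They may depend on the problem data and on the risk factor $\rho$, but not on the noise level, the time or the horizons.

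\subsection{System description and control problem formulation}

Except in Section~\ref{sec:nl}, the system is
\begin{equation}\label{eq:sys}
x(n+1)=Ax(n)+Bu(n)+w(n),
\end{equation}
where $x(n)\in\R^{n_x}$ is measured, $u(n)\in\R^{n_u}$, and the $w(n)$ are independent with law $\mathcal N(0,\theta^2I)$. Any covariance $\theta^2\Sigma$ with $\Sigma$ positive definite reduces to this case by a change of coordinates. We write $p=(x,u)$ and $p^+=Ax+Bu$, and call $p$ a steady state if $p^+=x$. The state and input limits form a target zone $\Z\subset\R^{n_x+n_u}$ of diameter $D$.

\begin{assumption}[System and zone]\label{as:sys}
The pair $(A,B)$ is controllable, and $\Z$ is a compact polytope with a steady state in its interior.
\end{assumption}

\begin{assumption}[Economic cost]\label{as:cost}
The cost $\ell_e:\R^{n_x+n_u}\to\R$ is Lipschitz and bounded below, and it is convex on $\Z$.
\end{assumption}

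A causal controller selects $u(n)$ as a measurable function of $x(0),\dots,x(n)$ and of random variables independent of the disturbances. It is \emph{admissible} at risk level $\alpha$ if
\[
\limsup_{M\to\infty}\frac1M\sum_{n=0}^{M-1}\Pr\bigl(p(n)\notin\Z\bigr)\le\alpha .
\]
Its average cost is $\limsup_{M}M^{-1}\sum_{n<M}\E\,\ell_e(p(n))$. Let $J^*(\theta,\alpha)$ be the infimum of the average cost over all initial states and admissible controllers. Throughout, the risk level is written as
\begin{equation}\label{eq:alpha}
\alpha=\exp\Bigl(-\frac{\rho^2}{2\theta^2}\Bigr),\qquad\text{that is,}\qquad \rho=\theta\sqrt{2\log(1/\alpha)} .
\end{equation}
We fix $\rho$ and let $\theta$ be small. The objective is to find $J^*$ and a controller that attains it.

\section{EMPC with risk-indexed zones}

\subsection{Design of the proposed EMPC}

The controller uses polytopes $\Z_T(r)\subseteq\Z$ that shrink as $r$ grows, and their projections $\X_T(r)$ onto the state space. These are constructed in Section~\ref{sec:zone}. It also uses a steady state $p_c=(x_c,u_c)$ well inside these polytopes (Proposition~\ref{prop:centre}), a gain $K$ for which $A+BK$ is Schur stable, and a threshold $m_0\ge1$.

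Put $\bar r=\rho+2\theta$. The \emph{economic zone} is $\Z_e=\Z_T(\bar r)$, with projection $\X_e$. Let $p_e$ minimize $\ell_e$ over the steady states in $\Z_e$. As in \cite[Remark 3]{dl}, the terminal steady state is moved slightly inwards, to $p_f=(x_f,u_f)=(1-\theta)p_e+\theta p_c$. The EMPC problem is
\begin{subequations}\label{eq:empc}
\begin{align}
\min\quad&\sum_{k=0}^{N-1}\ell_e(q(k))\\
\text{s.t.}\quad&q(k)=(z(k),\hat u(k))\in\Z_e,\quad z(k+1)=q(k)^+,\quad k=0,\dots,N-1,\\
&z(0)=x(n),\qquad z(N)=x_f .
\end{align}
\end{subequations}
At time $n$, a linear program gives
\[
r_n=\max\{r\in[0,\bar r]:x(n)\in\X_T(r)\},
\]
with $r_n=0$ if there is no such $r$. The input is chosen as follows.
\begin{enumerate}[(1)]
\item \emph{Economic mode.} If $r_n=\bar r$, apply the first input of a solution of \eqref{eq:empc}.
\item \emph{Zone tracking mode.} If $m_0\theta\le r_n<\bar r$ and no recovery is under way, apply an input with $p(n)\in\Z_T(r_n)$.
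\item \emph{Recovery.} From a time with $r_n<m_0\theta$ until the next time with $r_n=\bar r$, apply $u(n)=u_c+K(x(n)-x_c)$.
\end{enumerate}
Ties are broken by minimum norm. All online problems are convex and use only the nominal model.

\subsection{Construction of the economic zone}\label{sec:zone}

\subsubsection{Risk factor}

The number $\rho$ takes the place of the risk factor of \cite{dl}, with larger values now being more conservative. It needs no tuning, since \eqref{eq:alpha} determines it from the tolerated violation frequency. It measures the disturbance energy that must be survivable from the current state.

\begin{definition}[Safe pair]
Let $r\ge0$ and $T\in\{0,1,\dots,\infty\}$. A pair $p$ is $(r,T)$-safe if some causal strategy with $p(0)=p$ keeps $p(k)\in\Z$ at all times $k\le T$, for every disturbance sequence with $\sum_k|w(k)|^2\le r^2$.
\end{definition}

\subsubsection{Computing the economic zone}

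Algorithm~\ref{alg} treats $r$ as an additional real coordinate. Fourier--Motzkin elimination only forms nonnegative combinations of inequalities, so all coefficients $\tau_j$ are nonnegative.

\begin{algorithm}[h]
\caption{Determination of the risk-indexed zones}\label{alg}
\KwIn{$A$, $B$, $\Z$, $T$}
$\mathcal Z_0\leftarrow\Z\times\R$\;
\For{$k=0,\dots,T-1$}{
Eliminate $u$ from the inequalities of $\mathcal Z_k$, obtaining $a_j^\top x+\tau_jr\le b_j$\;
$\mathcal Z_{k+1}\leftarrow\bigl\{(p,r):p\in\Z,\ a_j^\top p^++r\sqrt{\tau_j^2+|a_j|^2}\le b_j\text{ for all }j\bigr\}$\;
}
\textbf{return} $\Z_T(r)=\{p:(p,r)\in\mathcal Z_T\}$
\end{algorithm}

For $r\ge0$, let $\Z_\infty(r)=\bigcap_T\Z_T(r)$, with projection $\X_\infty(r)$. Define
\[
\rho_{\max}=\sup\{r\ge0:\Z_\infty(r)\ne\emptyset\},\qquad
F_T(r)=\min\{\ell_e(p):p\in\Z_T(r),\ p^+=x\},\qquad F=F_\infty .
\]

\begin{remark}
The zone can be violated only during recovery. If $A$ is Schur stable and $\Z=\X_t\times\mathbb U$, one may take $K=0$, and the input limits then hold at all times. For unstable $A$ they are part of the chance constraint.
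\end{remark}

\section{Performance analysis}

\subsection{Properties of the zones}

The first proposition shows that Algorithm~\ref{alg} describes both a worst case and a probability. Part (b) is not asymptotic.

\begin{proposition}\label{prop:zones}
Let Assumption~\ref{as:sys} hold.
\begin{enumerate}[(a)]
\item For $r\ge0$ and $T\le\infty$, $\Z_T(r)$ is the set of $(r,T)$-safe pairs. These sets are compact, decrease in $r$ and $T$, and are jointly convex in $(p,r)$. Moreover,
\begin{equation}\label{eq:inv}
p\in\Z_\infty(r),\ |w|\le r\quad\Longrightarrow\quad p^++w\in\X_\infty\bigl(\sqrt{r^2-|w|^2}\bigr).
\end{equation}
\item Let $r\in\R$, $T<\infty$ and $p(0)\notin\Z_T(r)$. Under every causal controller, the probability that $p(k)\notin\Z$ for some $k\le T$ is at least $Q(r/\theta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We use induction on $T$, the case $T=0$ being clear. A pair $p\in\Z$ is $(r,T+1)$-safe exactly when $p^++w\in\X_T(\sqrt{r^2-|w|^2})$ for all $|w|\le r$. Since $\tau_j\ge0$,
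\[
\max_{|w|\le r}\Bigl(a_j^\top w+\tau_j\sqrt{r^2-|w|^2}\Bigr)=r\sqrt{\tau_j^2+|a_j|^2},
\]
which gives the update in the algorithm. Monotonicity follows from the definition of safety, and compactness and convexity from the algorithm. If $p\in\Z_\infty(r)$ and $|w|\le r$, the sets $\{u:(p^++w,u)\in\Z_T(\sqrt{r^2-|w|^2})\}$ are nonempty, compact and nested, so they have a common point. This proves \eqref{eq:inv}. Iterating it gives the case $T=\infty$.

(b) The claim is trivial if $p(0)\notin\Z$, which covers $T=0$. Suppose it holds for $T$, and let $p=p(0)$ violate the $j$th inequality of $\Z_{T+1}(r)$. If $\tau_j>0$, then $x(1)\notin\X_T(r')$ for all $r'>(b_j-a_j^\top x(1))/\tau_j$. Conditioning on the history up to $p(1)$, the probability of a violation is at least
\[
\E\,Q\Bigl(\frac{b_j-a_j^\top p^+-a_j^\top w(0)}{\theta\tau_j}\Bigr)
=Q\Biggl(\frac{b_j-a_j^\top p^+}{\theta\sqrt{\tau_j^2+|a_j|^2}}\Biggr)\ge Q(r/\theta).
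\]
If $\tau_j=0$, the event $a_j^\top x(1)>b_j$ has probability at least $Q(r/\theta)$. On this event $x(1)\notin\X_T(r')$ for every real $r'$, so a violation follows almost surely.
\end{proof}

Stabilizing feedback around the interior steady state shows that $\rho_{\max}>0$, and clearly $\rho_{\max}\le D$. For $r<\rho_{\max}$, \eqref{eq:inv} gives an undisturbed trajectory in $\Z_\infty(r)$, and any limit point of its time averages is a steady state in that set. Thus $F$ is finite, nondecreasing and convex on $[0,\rho_{\max})$. In particular it is locally Lipschitz on $(0,\rho_{\max})$. We fix $0<\rho<\rho_1<\rho_2<\rho_{\max}$ and a gain $L$ with $(A+BL)^{n_x}=0$.

\begin{proposition}\label{prop:centre}
Under Assumption~\ref{as:sys}, there are a steady state $p_c$ and constants $\mu,\gamma>0$ with the following properties.
\begin{enumerate}[(a)]
\item $\Ball(p_c,\mu)\subseteq\Z_\infty(\rho_2)$. Some strategy starting at $p_c$ keeps $\Ball(p(k),\mu)\subseteq\Z$ for all $k$ and all disturbance sequences of norm at most $\rho_2$.
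\item Let $t_k>0$ satisfy $(1+\gamma)^{-1}\le t_{k+1}/t_k\le1+\gamma$. Let $q(k)=(z(k),\hat u(k))$ be a reference with
\[
|z(k+1)-q(k)^+-w(k)|\le D|t_{k+1}-t_k| .
\]
If $x(0)=z(0)$, the feedback $u=\hat u+L(x-z)$ gives $|p(k)-q(k)|\le\mu t_k$. Also $p(k)=q(k)$ whenever $t_{k-n_x}=\dots=t_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $p_0$ be an interior steady state. Stabilizing feedback gives $\Ball(p_0,\mu_0)\subseteq\Z_\infty(0)$ for some $\mu_0>0$. Take $\rho_3\in(\rho_2,\rho_{\max})$ and a steady state $p_3\in\Z_\infty(\rho_3)$. Put $t=\rho_2/\rho_3$, $p_c=tp_3+(1-t)p_0$ and $\mu=(1-t)\mu_0$. The first claim follows from joint convexity. For the second, form the same convex combination of $p_0$ and the safe trajectory from $p_3$ under the disturbance $w/t$.

(b) Since $A+BL$ is nilpotent, $x(k)-z(k)$ is a fixed linear function of the last $n_x$ residuals. Hence $|p(k)-q(k)|\le C\gamma(1+\gamma)^{n_x}t_k$, and it suffices to take $\gamma$ small.
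\end{proof}

Part (b) of the next proposition is what makes long-run operation possible. It says that a step with a small disturbance multiplies the survivable radius by a fixed factor.

\begin{proposition}\label{prop:geom}
Under Assumptions~\ref{as:sys} and \ref{as:cost}, there is $c\in(0,1)$ such that the following hold for all $r\in[0,\rho_1]$ and $T\ge1$.
\begin{enumerate}[(a)]
\item If $r\ge\varepsilon_T:=D(1+\gamma)^{-T}$, then $\Z_T(r)\subseteq\Z_\infty(r-\varepsilon_T)$.
\item If $p\in\Z_\infty(r)$, then $\Ball(p^+,2cr)\subseteq\X_\infty((1+2c)r)$.
\item If $p=(x,u)\in\Z_T(r)$, then $\ell_e(p)\ge F_T(r)-C|p^+-x|$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $p\in\Z_T(r)$ and let the disturbance sequence have norm at most $r$. Let $p(k)$, $k\le T$, be the safe trajectory from $p$. Let $p^j(k)$, $k\ge j$, follow the strategy of Proposition~\ref{prop:centre}(a), started at time $j$ and driven by the same disturbances. With $t_k=\min\{1,(1+\gamma)^{k-T}\}$ for $k\ge0$ and $t_{-1}=0$, define the causal reference
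\[
q(k)=(1-t_k)p(k)+\sum_{j=0}^k(t_j-t_{j-1})p^j(k),
\]
where the first term is absent for $k\ge T$. Then $\Ball(q(k),\mu t_k)\subseteq\Z$. The residual is $(t_{k+1}-t_k)(x_c-x(k+1))$ for $k<T$ and zero afterwards. By Proposition~\ref{prop:centre}(b), $q(0)$ is $(r,\infty)$-safe. Finally, $|q(0)^+-p^+|=t_0|x_c-p^+|\le\varepsilon_T$. This difference can be added to the first disturbance, so $p$ is $(r-\varepsilon_T,\infty)$-safe.

(b) Put $a=(\rho_2-\rho_1)/(8D)\le1/8$, $t=ar/(4D)$ and $2c=a^2$. For $|w|\le a^2r$, write
\[
p^++w=(1-t)x'+tx_c,\qquad x'=p^++\frac{w+t(p^+-x_c)}{1-t}.
\]
Then $|x'-p^+|\le2(a^2r+ar/4)\le ar$, so $x'\in\X_\infty((1-a^2)r)$ by \eqref{eq:inv}. By joint convexity, $p^++w\in\X_\infty(r')$ with
\[
r'=(1-t)(1-a^2)r+t\rho_2\ge(1-a^2)r+t(\rho_2-\rho_1)=(1+a^2)r .
\]

(c) By controllability $[A-I\ \ B]$ is onto, so $p+\Delta$ is a steady state for some $|\Delta|\le C|p^+-x|$. Assume $\Delta\ne0$ and let $t=|\Delta|/(\mu+|\Delta|)$. The steady state
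\[
(1-t)(p+\Delta)+tp_c=(1-t)p+t\bigl(p_c+\mu\Delta/|\Delta|\bigr)
\]
lies in $\Z_T(r)$, within distance $tD$ of $p$. The claim follows because $\ell_e$ is Lipschitz.
\end{proof}

\subsection{Optimality of the proposed EMPC}

Theorem~\ref{thm:lower} bounds the cost of every controller from below, and Theorem~\ref{thm:upper} bounds the cost of the proposed one from above. Together they give
\begin{equation}\label{eq:frontier}
J^*(\theta,\alpha)=F(\rho)+O(\theta),\qquad 0<\rho<\rho_{\max}.
\end{equation}

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:sys} and \ref{as:cost} hold, and let $\alpha$ be given by \eqref{eq:alpha}. If $0<\rho<\rho_{\max}$, then $J^*(\theta,\alpha)\ge F(\rho)-C\theta$ for all small $\theta$. If $\rho>\rho_{\max}$, no controller is admissible for small $\theta$.
\end{theorem}

\begin{proof}
Consider an admissible controller, and call a time $n$ bad if $p(n)\notin\Z_T(r)$. By Proposition~\ref{prop:zones}(b),
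\[
Q(r/\theta)\Pr(n\text{ is bad})\le\sum_{k=0}^T\Pr\bigl(p(n+k)\notin\Z\bigr).
\]
So the expected frequency of bad times is asymptotically at most $(T+1)\alpha/Q(r/\theta)$. If $\rho_{\max}<r<\rho$, then $\Z_T(r)$ is empty for some $T$ and every time is bad. This contradicts the bound for small $\theta$.

Now let $\rho<\rho_{\max}$. Take $r=\rho-\theta$ and the least $T\ge1$ with $\varepsilon_T\le\theta$. The standard Gaussian tail estimate gives
\begin{equation}\label{eq:tail}
\alpha/Q(\rho/\theta-1)\le C\theta^{-1}e^{-\rho/\theta},
\end{equation}
so the frequency of bad times is at most $\theta$ for small $\theta$. Let $\tilde p(n)=p_c$ at bad times and $\tilde p(n)=p(n)$ otherwise. Then
\[
|\tilde x(n+1)-\tilde p(n)^+|\le|w(n)|+C\,\mathbf 1\{n\text{ or }n+1\text{ is bad}\}.
\]
The average $\bar p=M^{-1}\sum_{n<M}\E\,\tilde p(n)$ lies in $\Z_T(r)$, and telescoping gives $|\bar p^+-\bar x|\le C\theta$ for large $M$. Since $\ell_e$ is bounded below, Jensen's inequality and Proposition~\ref{prop:geom}(c),(a) yield
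\[
\frac1M\sum_{n<M}\E\,\ell_e(p(n))\ge\ell_e(\bar p)-C\theta\ge F_T(r)-C\theta\ge F(\rho-2\theta)-C\theta .
\]
The claim follows because $F$ is locally Lipschitz.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:sys} and \ref{as:cost} hold, and let $0<\rho<\rho_{\max}$. There are constants $m_0$ and $C_0$ such that the following holds for all small $\theta$, all $T\ge C_0\log(1/\theta)$ and all $N$ with $C_0\log(1/\theta)\le N\le1/\theta$. Problem \eqref{eq:empc} is feasible on $\X_e$. From every initial state, the proposed controller satisfies
\[
\limsup_{n\to\infty}\Pr\bigl(p(n)\notin\Z\bigr)\le\alpha/2
\]
and has average cost at most $F(\rho)+C\theta$. This remains true for any independent disturbances with
\begin{equation}\label{eq:mgf}
\E\exp\bigl(t|w(n)|^2/2\theta^2\bigr)\le(1-t)^{-n_x/2},\qquad 0\le t<1 .
\end{equation}
\end{theorem}

\begin{proof}
Gaussian disturbances satisfy \eqref{eq:mgf} with equality, and \eqref{eq:mgf} implies $\E|w(n)|^2\le C\theta^2$. Choose $C_0$ so large that $\varepsilon_T\le\theta^3$, and $\theta$ so small that $\bar r\le\rho_1$. Call a time regular if it does not belong to a recovery. At a regular time, $r_n\ge\theta$ and $p(n)\in\Z_T(r_n)\subseteq\Z_\infty(r_n-\theta^3)$. For small $\theta$, \eqref{eq:inv} and Proposition~\ref{prop:geom}(b) therefore give
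\begin{gather}
r_{n+1}^2\ge r_n^2-\theta^2-|w(n)|^2,\label{eq:loss}\\
\Ball(p(n)^+,cr_n)\subseteq\X_\infty((1+c)r_n).\label{eq:gain}
\end{gather}

\emph{Step 1: a drift inequality.} Let $h(m)=\exp(-(m-1)_+^2/2)$ and $\bar h=h(\bar r/\theta)\le\alpha e^{-\rho/\theta}$. At a regular time put $m=r_n/\theta$, $m'=r_{n+1}/\theta$ and $\omega=|w(n)|/\theta$. For $m'\le m$,
\[
(m-1)^2-(m'-1)_+^2\le(1-1/m)(m^2-m'^2).
\]
Indeed, for $m'\ge1$ the left side is $(m^2-m'^2)(1-2/(m+m'))$, and the case $m'<1$ follows from the case $m'=1$. By \eqref{eq:loss}, we thus have in all cases
\[
h(m')\le h(m)\exp\bigl(\tfrac12+\tfrac12(1-1/m)\omega^2\bigr).
\]
Using \eqref{eq:mgf} with $t=1-1/(2m)$, the event $\omega>cm$ contributes at most $e^{1/2}(2m)^{n_x/2}e^{-c^2m/4}h(m)$ to the conditional mean of $h(m')$. On the complementary event, \eqref{eq:gain} gives $h(m')\le\bar h+h((1+c)m)$. Hence there is $m_0$, independent of $\theta$, such that for $m\ge m_0$ the conditional mean of $h(m')$ is at most $h(m)/2+\bar h$.

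Let $U_n=h(r_n/\theta)$ if $n$ or $n-1$ is regular, and $U_n=0$ otherwise. If $n$ is not regular, then $U_{n+1}\in\{0,\bar h\}$. Therefore $\E U_{n+1}\le\frac12\E U_n+\bar h$, and
\begin{equation}\label{eq:U}
\limsup_n\E U_n\le2\bar h .
\end{equation}

\emph{Step 2: the risk.} In every mode $u(n)-u_c-K(x(n)-x_c)$ is bounded by a constant. Since $A+BK$ is stable, $\limsup_n\E|p(n)|^2\le C$. Take a norm $\|\cdot\|$ in which $A+BK$ is a strict contraction. During recovery $|x(n)-x_c|>\mu$. So for small $\theta$, the conditional mean of $\|x(n+1)-x_c\|$ is at most $\nu\|x(n)-x_c\|$, with a fixed $\nu<1$. For large $n$, the probability that none of $n-j,\dots,n$ is regular is thus at most $C\nu^j$.

If a recovery starts at a time $n\ge1$, then $U_n\ge h(m_0)$. By \eqref{eq:U}, this has probability at most $C\bar h$ for large $n$. Choosing $j$ of order $\theta^{-2}$ with $\nu^j\le\bar h$, we obtain
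\[
\limsup_n\Pr(n\text{ is not regular})\le C\theta^{-2}\bar h\le\alpha/2
\]
for small $\theta$. This proves the risk bound.

Since $h(\bar r/\theta-1)=\alpha$, \eqref{eq:U} also shows that a time is regular with $r_n\le\bar r-\theta$ with asymptotic probability at most $2e^{-\rho/\theta}$. If $n$ is regular, $r_n>\bar r-\theta$ and $|w(n)|\le c\rho$, then $r_{n+1}=\bar r$ by \eqref{eq:gain}. With Markov's inequality for $|w(n)|^2$, we get
\begin{equation}\label{eq:rare}
\limsup_n\Pr(r_n<\bar r)\le C\theta^2 .
\end{equation}

\emph{Step 3: the value function is bounded.} For $x\in\X_e$, let $V(x)$ be the optimal value of \eqref{eq:empc} minus $N\ell_e(p_f)$. Choose $p=(x,u)\in\Z_e$. The inclusion \eqref{eq:gain} applies to $p$ with $r_n=\bar r$. Hence $p^+=(1-t_0)x'+t_0x_c$ with $t_0=c\rho/(2D)$ and $x'\in\X_\infty(\bar r)$. Let $p'(k)$ be an undisturbed trajectory in $\Z_\infty(\bar r)$ starting from $x'$.

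From $p^+$, track the reference $(1-t_k)p'(k)+t_kp_c$, with $t_k$ growing by the factor $1+\gamma$ until it is capped at $1$. Then track $(1-t_k)p_e+t_kp_c$, with $t_k$ decreasing by the same factor until it is held at $\theta$. The ball of radius $\mu t_k$ around the reference lies in $\Z_e$. By Proposition~\ref{prop:centre}(b), the trajectory stays in $\Z_e$ and rests at $p_f$ after $O(\log(1/\theta))$ steps. This proves feasibility for large $C_0$. The first phase has bounded length, and in the second phase the distance to $p_f$ is at most $Ct_k$. Thus $V\le C$.

Conversely, the average $\bar p$ of the pairs in a feasible plan satisfies $|\bar p^+-\bar x|\le D/N$. By Jensen's inequality and Proposition~\ref{prop:geom}(c), the plan costs at least $NF_T(\bar r)-C$. Since $\ell_e(p_f)\le F_T(\bar r)+C\theta$ and $N\theta\le1$, we get $V\ge-C$.

\emph{Step 4: the cost.} Set $V=0$ outside $\X_e$. In the economic mode, shifting the optimal plan gives
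\[
V(p(n)^+)\le V(x(n))-\ell_e(p(n))+\ell_e(p_f).
\]
The function $V$ is bounded, and it is convex on $\X_e\supseteq\Ball(p(n)^+,c\rho)$. Therefore $V(p(n)^++w)\le V(p(n)^+)+C|w|$ for every $w$. It follows that at all times
\[
\ell_e(p(n))-\ell_e(p_f)\le V(x(n))-V(x(n+1))+C|w(n)|+C(1+|p(n)|)\mathbf 1\{r_n<\bar r\}.
\]
Take expectations and time averages. By \eqref{eq:rare} and the Cauchy--Schwarz inequality, the average cost is at most $\ell_e(p_f)+C\theta\le F(\bar r)+C\theta\le F(\rho)+C\theta$.
\end{proof}

\subsection{The price of the back-off}

We now evaluate $F$ near zero when the economic optimum has as many active constraints as there are inputs. Let the origin be a steady state in $\Z$, put $\ell_s=\ell_e(0)$, and write the constraints active there as $s(p)\ge0$ with $s$ linear.

The delay $d_i$ is the least $k\ge0$ such that $s_i(p(k))$ depends on $u(0)$. Let $v_i(p)$ be the undisturbed value of $s_i$ after $d_i$ steps from $p$, and write $v(n)=v(p(n))$. If $d_i=0$, then $v_i=s_i$ and we put $\sigma_i=0$. Otherwise $s_i(p)=c_i^\top x$ for some vector $c_i$, and
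\begin{equation}\label{eq:pred}
s_i(p(n+d_i))=v_i(n)+\sum_{j=0}^{d_i-1}c_i^\top A^{d_i-1-j}w(n+j),\qquad
\sigma_i:=\Bigl(\sum_{j=0}^{d_i-1}|c_i^\top A^j|^2\Bigr)^{1/2}.
\end{equation}

\begin{assumption}[Regular vertex]\label{as:vertex}
The cost is affine on $\Z$, and exactly $n_u$ constraints are active at the origin. The map $u\mapsto v(x,u)$ is invertible, so that $p^+=A_0x+B_0v(p)$, and $A_0$ has no eigenvalue on the unit circle. On the steady states in $\Z$, which are then parametrized by $s=v$, we have $\ell_e=\ell_s+\lambda^\top s$ with all $\lambda_i>0$.
\end{assumption}

\begin{definition}[Adverse zero]
A complex number $\zeta\ne0$ is a zero with output direction $\eta\ne0$ if there is a vector $\phi$ with $\phi^\top p^+=\zeta\phi^\top x-\eta^\top s(p)$ for all $p$. It is non-minimum-phase if $|\zeta|>1$. It is \emph{adverse} if it is real, $\zeta>1$, and it has a direction $\eta\ge0$.
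\end{definition}

These zeros are the usual invariant zeros from $u$ to $s$. For a single input, every real zero greater than one is adverse. The linear forms $\phi_i(x)=\sum_{j<d_i}\zeta^{d_i-1-j}c_i^\top A^jx$ satisfy $\phi_i(p^+)-\zeta\phi_i(x)=v_i(p)-\zeta^{d_i}s_i(p)$. Put $g_i=\zeta^{-d_i}\eta_i$ and $\pi=\phi-\sum_ig_i\phi_i$. The identity in the definition then becomes
\begin{equation}\label{eq:eig}
\pi^\top A_0=\zeta\pi^\top,\qquad g=-B_0^\top\pi .
\end{equation}
As $(A_0,B_0)$ is controllable, $g\ne0$ if and only if $\pi\ne0$. So the zeros are the nonzero eigenvalues of $A_0$, and $\zeta>1$ is adverse exactly when \eqref{eq:eig} has a real solution with $0\ne g\ge0$. Let $n_z$ be the number of eigenvalues of $A_0$ outside the unit circle, counted with multiplicity.

We compare three prices:
\[
\kappa=\lim_{\rho\downarrow0}\frac{F(\rho)-\ell_s}{\rho},\qquad
\kappa_0=\lambda^\top\sigma,\qquad
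\klin=\inf\sum_i\lambda_i\,\frac{\operatorname{std}(s_i)}{\theta}.
\]
The infimum is over stabilizing, possibly dynamic, linear time-invariant controllers, and the standard deviations are stationary. By \eqref{eq:frontier}, $\kappa$ is the price for the best causal controller. The number $\kappa_0$ accounts for the delays only, and $\klin$ is the minimum-variance price.

\begin{theorem}\label{thm:zeros}
Let Assumptions~\ref{as:sys}--\ref{as:vertex} hold. Then $\kappa_0\le\kappa\le\klin$, and:
\begin{enumerate}[(a)]
\item $\kappa=\kappa_0$ if and only if there is no adverse zero.
\item For every adverse zero $\zeta$, with $\pi$ and $g\ge0$ as in \eqref{eq:eig} and $\sigma_g=g^\top\sigma$,
\begin{equation}\label{eq:formula}
\kappa\ge\kappa_0+\frac{\zeta}{\zeta+1}\Bigl(\sqrt{\sigma_g^2+(\zeta^2-1)|\pi|^2}-\sigma_g\Bigr)\min_{i:\,g_i>0}\frac{\lambda_i}{g_i}.
\end{equation}
Equality holds if $n_z=1$. If moreover $n_u=1$, then
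\begin{equation}\label{eq:siso}
\kappa=\frac{\kappa_0+\zeta\,\klin}{1+\zeta}.
\end{equation}
\item $\kappa=\klin$ if and only if there is no non-minimum-phase zero.
\item For fixed $\rho>0$ and small $\theta$, every admissible stabilizing affine time-invariant controller has average cost at least $\ell_s+\klin\rho-C\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Reduction.} Let the rows of the real matrix $P$ be a basis of the left invariant subspace of $A_0$ for the eigenvalues outside the unit circle. Write $PA_0=\Lambda P$, $G=PB_0$ and $\xi=Px$. Then
\[
\xi(n+1)=\Lambda\xi(n)+Gv(n)+Pw(n),
\]
and $(\Lambda,G)$ is controllable. The other modes of $A_0$ are stable, so $p$ is bounded whenever $\xi$, $v$ and $w$ are.

Consider disturbance sequences of norm at most one, with $w(k)=0$ for $k<0$. Put $r(n)=(1-\sum_{k<n}|w(k)|^2)^{1/2}$. Call a back-off $\beta\in\R^{n_u}$ \emph{sufficient} if some causal strategy, starting at the steady state with $s=v(0)=\beta$, keeps $\xi$ and $v$ uniformly bounded and
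\begin{equation}\label{eq:red}
v(n)\ge r(n)\,\sigma\qquad\text{for all }n\ge0 .
\end{equation}
By \eqref{eq:pred}, condition \eqref{eq:red} is equivalent to $s_i(p(n))\ge0$ for all $i$, all $n\ge d_i$ and all such disturbances. It implies $\beta\ge\sigma$, which in turn gives $s_i(p(n))\ge\beta_i-\sigma_i\ge0$ for $n<d_i$.

For small $\rho$, a sufficient strategy multiplied by $\rho$ also respects the inactive constraints. Conversely, a steady state in $\Z_\infty(\rho)$ divided by $\rho$ has a sufficient back-off. Therefore
\[
\kappa=\inf\{\lambda^\top\beta:\beta\text{ is sufficient}\}\ge\kappa_0 .
\]
If $n_z=0$, the strategy $v\equiv\sigma$ gives $\kappa=\kappa_0$. The linear feedback $v\equiv0$ is then stabilizing and, by \eqref{eq:pred}, minimizes every variance. So $\klin=\kappa_0$ and (a)--(c) hold. For these parts we now assume $n_z\ge1$.

\emph{Proof of (b).} The scalar $y=\pi^\top x$ obeys
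\[
y(n+1)=\zeta y(n)-g^\top v(n)+\pi^\top w(n).
\]
For a sufficient $\beta$, it starts at $y_0=g^\top\beta/(\zeta-1)\ge0$. Fix $\nu\in(0,1)$, put $a=|\pi|\sqrt{1-\nu^2}$, and apply $w(n)=-\sqrt{1-\nu^2}\,\nu^n\pi/|\pi|$. Then $r(n)=\nu^n$. Since $y$ is bounded and $g\ge0$,
\[
y_0-a=y(1)=\sum_{n\ge1}\zeta^{-n}\bigl(g^\top v(n)-\pi^\top w(n)\bigr)\ge(\sigma_g+a)\frac{\nu}{\zeta-\nu}.
\]
Equivalently, $\zeta y_0\ge\zeta|\pi|\sqrt{1-\nu^2}+\nu(\sigma_g+y_0)$. Taking the supremum over $\nu$ gives $y_0\ge S$, where $S$ is the positive root of
\begin{equation}\label{eq:S}
\zeta^2S^2=\zeta^2|\pi|^2+(\sigma_g+S)^2 .
\end{equation}
Solving \eqref{eq:S}, we find
\[
(\zeta-1)S=\sigma_g+\Delta,\qquad
\Delta=\frac{\zeta}{\zeta+1}\Bigl(\sqrt{\sigma_g^2+(\zeta^2-1)|\pi|^2}-\sigma_g\Bigr)>0 .
\]
Thus $g^\top(\beta-\sigma)\ge\Delta$. Together with $\beta\ge\sigma$, this proves \eqref{eq:formula}.

Let $n_z=1$, and let $i$ attain the minimum in \eqref{eq:formula}. Take $\beta_i=\sigma_i+\Delta/g_i$ and $\beta_j=\sigma_j$ for $j\ne i$, so that $y_0=S$. Apply $v_j(n)=\sigma_jr(n)$ for $j\ne i$, and determine $v_i(n)$ from
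\[
g^\top v(n)=\zeta y(n)-Sr(n).
\]
Then $v(0)=\beta$, and $y(n+1)=Sr(n)+\pi^\top w(n)$ is bounded. By \eqref{eq:S} and the Cauchy--Schwarz inequality,
\[
\zeta Sr(n)\ge-\zeta\pi^\top w(n)+(\sigma_g+S)r(n+1).
\]
This says that $g^\top v(n+1)\ge\sigma_gr(n+1)$, which is \eqref{eq:red} for the index $i$. So equality holds in \eqref{eq:formula}. Formula \eqref{eq:siso} is derived after the proof of (c).

\emph{Proof of (a).} If there is an adverse zero, then $\kappa>\kappa_0$ by \eqref{eq:formula}. Suppose there is none, and consider the closed convex cone
\[
\mathcal C=\{a\in\R^{n_z}:a^\top\Lambda^{-k}G\ge0\text{ for all }k\ge1\}.
\]
It contains no line, by controllability, and $\Lambda^{-\top}$ maps it into itself. If $\mathcal C\ne\{0\}$, Brouwer's theorem on a compact base of $\mathcal C$ gives $0\ne a\in\mathcal C$ with $a^\top\Lambda=\zeta a^\top$ and $\zeta>0$. Then $\zeta>1$, and $\pi=-P^\top a$ solves \eqref{eq:eig} with $g=G^\top a\ge0$. This would be an adverse zero. Hence $\mathcal C=\{0\}$.

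The convex cone generated by the columns of the matrices $\Lambda^{-k}G$ is therefore dense in $\R^{n_z}$, and so equals $\R^{n_z}$. Represent the coordinate vectors and their negatives in this cone. This gives an integer $k_0$ and maps $\psi_k\ge0$ with $|\psi_k(e)|\le C|e|$ and
\[
e+\sum_{k=1}^{k_0}\Lambda^{-k}G\psi_k(e)=0\qquad\text{for all }e\in\R^{n_z}.
\]
The strategy $v(n)=\sigma+\sum_{k=1}^{k_0}\psi_k(Pw(n-k))$ satisfies \eqref{eq:red}. It cancels the effect of each disturbance on $\xi$ within $k_0$ steps, so $\xi$ is bounded. Hence $\beta=\sigma$ is sufficient.

\emph{Proof of (c).} For a stabilizing linear controller, let $H_k$, $k\ge1$, be the impulse response from $w$ to $v$, and let $H^i$ be the sequence of its $i$th rows. The response of $\xi(n+1)$ to $w(0)$ is $\Lambda^n(P+\sum_{k=1}^n\Lambda^{-k}GH_k)$. Stability thus requires
\begin{equation}\label{eq:interp}
P+\sum_{k\ge1}\Lambda^{-k}GH_k=0 .
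\end{equation}
By \eqref{eq:pred}, $\operatorname{std}(s_i)=\theta\beta_i$ with $\beta_i=(\sigma_i^2+|H^i|^2)^{1/2}$. Now let $H$ minimize $\lambda^\top\beta$ over all square-summable solutions of \eqref{eq:interp}. A minimizer exists because the objective is continuous, convex and coercive on a nonempty closed affine subspace of a Hilbert space. Then $\lambda^\top\beta\le\klin$.

Consider the strategy $v(n)=\beta+\sum_{k\ge1}H_kw(n-k)$. By \eqref{eq:interp}, the impulse response of $\xi$ is $-\sum_{l\ge1}\Lambda^{-l}GH_{n+l}$, which is square-summable. So $\xi$ and $v$ are uniformly bounded. For each $i$, the sequences
\[
e=(\sigma_i,-H^i_1,-H^i_2,\dots)/\beta_i,\qquad\omega(n)=(r(n),w(n-1),w(n-2),\dots)
\]
are unit vectors if $\beta_i>0$, and the margin in \eqref{eq:red} is
\[
m(n):=v_i(n)-\sigma_ir(n)=\tfrac12\beta_i|e-\omega(n)|^2\ge0 .
\]
If $\beta_i=0$, the margin is identically zero. Hence $\beta$ is sufficient.

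We now improve on $\beta$. Since $P\ne0$, we can fix $i$ with $H^i\ne0$. Let $\hat e$ and $\hat\omega(n)$ be $e$ and $\omega(n)$ without their first entries, and let $\mathcal S$ be the backward shift. As $\mathcal S^l\hat\omega(n+l)=\hat\omega(n)$,
\[
|e-\omega(n)|+|e-\omega(n+l)|\ge|\mathcal S^l\hat e-\hat e|>0\qquad(l\ge1),
\]
because a nonzero square-summable sequence is not periodic. Also $m(0)=\beta_i-\sigma_i>0$. So there is $\bar m>0$, independent of the disturbances, such that the \emph{tight} times, those with $m(n)<\bar m$, are positive and more than $n_z$ steps apart.

Let $\sum_{l=0}^{n_z}\chi_lt^{n_z-l}$, with $\chi_0=1$, be the characteristic polynomial of $\Lambda$. Put $\epsilon=\bar m/(1+\max_l|\chi_l|)$. Lower the initial back-off $\beta_i$ by $\epsilon$, and replace $v_i(n)$ by
\[
v_i(n)-\epsilon+\epsilon\sum_{l=0}^{n_z}\chi_l\,\mathbf 1\{n-l\text{ is tight}\}.
\]
Tightness refers to the original margins, which are functions of past disturbances, so this strategy is causal. At a tight time, $v_i(n)$ is unchanged. At any other time it falls by at most $\bar m$. Thus \eqref{eq:red} still holds. By the Cayley--Hamilton theorem, each completed pulse sequence has no effect on $\xi$, which remains bounded. Therefore $\kappa\le\lambda^\top\beta-\lambda_i\epsilon<\klin$.

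For \eqref{eq:siso}, let $n_u=n_z=1$. Then \eqref{eq:interp} reads $\pi^\top=g\sum_k\zeta^{-k}H_k$, so $|H|^2\ge(\zeta^2-1)|\pi|^2/g^2$. The stabilizing feedback $gv=(\zeta-\zeta^{-1})y$ attains this value. Hence $\klin=(\lambda/g)(\sigma_g^2+(\zeta^2-1)|\pi|^2)^{1/2}$, and equality in \eqref{eq:formula} becomes \eqref{eq:siso}.

\emph{Proof of (d).} The stationary law of $p$ is Gaussian, and its mean is a steady state. Admissibility and \eqref{eq:tail} give $\Pr(s_i<0)\le\alpha\le Q(\rho/\theta-1)$, so $\E s_i\ge(\rho/\theta-1)\operatorname{std}(s_i)$. The affine extension of $\ell_e|_{\Z}$ thus has mean at least $\ell_s+\klin(\rho-\theta)$. A Gaussian law with more than half of its mass in $\Z$ has second moment at most $C$. So replacing the affine extension by $\ell_e$ changes the mean by at most $C\sqrt\alpha$.
\end{proof}

\subsection{Nonlinear systems}\label{sec:nl}

We return to nonlinear systems with bounded disturbances, as considered in \cite{dl}. Let
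\[
x(n+1)=f(p(n))+w(n),\qquad f(0)=0,
\]
where the $w(n)$ are independent with law $\mathcal N(0,\theta^2I)$ conditioned on $|w|\le\bar w$. Admissibility and $J^*$ are defined as before. The symbols $p^+$, $\kappa$ and $\kappa_0$ refer to the linearization at the origin.

\begin{assumption}[Smoothness and strict dissipativity]\label{as:nl}
The functions $f$ and $\ell_e$ are twice continuously differentiable, and $\ell_e$ is bounded below. The linearized system and cost satisfy Assumptions~\ref{as:sys} and \ref{as:vertex}, with all $d_i\le1$. There is a continuously differentiable storage function $W$ with
\[
\tilde\ell(p):=\ell_e(p)-\ell_s+W(x)-W(f(p))>0\qquad\text{for all }p\in\Z\setminus\{0\}.
\]
\end{assumption}

\begin{theorem}\label{thm:nl}
Let Assumption~\ref{as:nl} hold, and let $\bar w>0$ be sufficiently small. For every $\epsilon>0$, every sufficiently small $\rho>0$, and all $\theta$ below a threshold depending on $\epsilon$ and $\rho$,
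\[
\ell_s+(\kappa_0-\epsilon)\rho\le J^*(\theta,\alpha)\le\ell_s+(\kappa+\epsilon)\rho .
\]
If the linearization has no adverse zero, the two coefficients $\kappa_0$ and $\kappa$ coincide.
\end{theorem}

\begin{proof}
It suffices to prove the bounds for $\epsilon<1$ and with a fixed multiple of $\epsilon$ in place of $\epsilon$. In this proof, $C$ is independent of $\epsilon$ and $\rho$, and $C_\epsilon$ is independent of $\rho$.

\emph{Lower bound.} The origin minimizes $\tilde\ell$ on $\Z$, so its derivative there vanishes on the kernel of $s$. Evaluating the derivative on the linearized steady states shows that it equals $\lambda^\top s$. A point $p\in\Z$ near the origin is within $C|s(p)|$ of a point $p'\in\Z$ with $s(p')=0$. Hence $\tilde\ell(p)\ge\tilde\ell(p)-\tilde\ell(p')\ge(1-\epsilon)\lambda^\top s(p)$ near the origin. By compactness, there is $c_\epsilon>0$ such that
\[
\tilde\ell\ge\min\{(1-\epsilon)\lambda^\top s,\ c_\epsilon\}\qquad\text{on }\Z .
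\]

Let $\rho<\bar w$ and $d_i=1$. If $c_i^\top f(p(n))\le(1-\epsilon/2)\rho\sigma_i$, the next step violates the zone with conditional probability at least
\[
Q\bigl((1-\epsilon/2)\rho/\theta\bigr)-\Pr\bigl(|\mathcal N(0,\theta^2I)|>\bar w\bigr).
\]
The ratio of $\alpha$ to this number tends to zero with $\theta$, and so does $\Pr(|w|>\epsilon\rho/2)$. Thus, uniformly over admissible controllers, $p(n)\in\Z$ and $s(p(n))\ge(1-\epsilon)\rho\sigma$ hold with expected frequency $1-o(1)$.

By changing $W$ outside a large ball, we may assume that it is bounded and Lipschitz. Then
\[
\ell_e(p(n))-\ell_s\ge W(x(n+1))-W(x(n))-C|w(n)|+\tilde\ell(p(n))\mathbf 1\{p(n)\in\Z\}-C\,\mathbf 1\{p(n)\notin\Z\}.
\]
For small $\rho$, averaging gives $J^*\ge\ell_s+(1-\epsilon)^2\kappa_0\rho-o(1)$ as $\theta\to0$.

\emph{Upper bound.} Choose a sufficient $\beta$ with $\lambda^\top\beta\le\kappa+\epsilon$, and let $R>0$ bound its trajectories. For the linearized system with the zone $\Z'=\{p:s(p)\ge0,\ \|p\|_\infty\le2R\}$, we have $\rho_{\max}\ge2$. Use the cost $\nabla\ell_e(0)^\top p$, truncated from below outside $\Z'$, so that $F(1)\le\lambda^\top\beta$.

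The truncated disturbances satisfy \eqref{eq:mgf}. Apply Theorem~\ref{thm:upper} with risk factor $1$, disturbances $w/\rho$, gain $K=L$ and zero initial state, and multiply the result by $\rho$. This gives a trajectory $\hat p(n)$ of the linearized system, driven by $w$, with $\limsup_n\Pr(\hat p(n)\notin\rho\Z')\le\alpha/2$. The average of $\E\,\nabla\ell_e(0)^\top\hat p(n)$ is at most $(\kappa+\epsilon)\rho+C_\epsilon\theta$. Since $A+BL$ is nilpotent, the observation at the start of Step 2 gives
\[
|\hat p(n)|\le C_\epsilon\rho+C\max_{1\le k\le n_x}|w(n-k)| .
\]

The real controller can reconstruct past disturbances, and hence $\hat p$. Let $p_1=(x_1,u_1)$ be the linearized steady state with all $s_i=1$. Put $e=x-\hat x-\epsilon\rho x_1$, start with $e(0)=0$, and choose the input so that
\[
p(n)=\hat p(n)+\epsilon\rho\,p_1+(e(n),Le(n)).
\]
Then $e(n+1)=(A+BL)e(n)+f(p(n))-p(n)^+$. Take a norm in which $\|A+BL\|\le1/4$. As long as $|p(n)|\le1$,
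\[
\|e(n+1)\|\le\tfrac14\|e(n)\|+C\bigl(\|e(n)\|^2+|\hat p(n)|^2+\rho^2\bigr).
\]
Let $\bar w$ be small, independently of $\epsilon$, and then let $\rho$ be small. By induction, $|p(n)|\le1$ and $C\|e(n)\|\le1/4$ for all $n$. Consequently
\[
|e(n)|\le C_\epsilon\rho^2+CY(n),\qquad Y(n)=\sum_{k\ge1}2^{-k}|w(n-k)|^2 .
\]
Jensen's inequality and \eqref{eq:mgf} with $t=1/2$ give $\Pr(Y(n)>4\rho^2)\le2^{n_x/2}\alpha^2\le\alpha/2$ for small $\theta$. If $Y(n)\le4\rho^2$ and $\hat p(n)\in\rho\Z'$, then $|p(n)|\le C_\epsilon\rho$ and $s_i(p(n))\ge\epsilon\rho-C_\epsilon\rho^2$. For small $\rho$, this implies $p(n)\in\Z$. So the controller is admissible. A Taylor expansion bounds its average cost by $\ell_s+(\kappa+C\epsilon)\rho+C_\epsilon(\rho^2+\theta)$. The last assertion is Theorem~\ref{thm:zeros}(a).
\end{proof}

\section{Illustrative example}

\subsection{Process description}

For a real parameter $\zeta\notin\{0,\pm1\}$, consider
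\[
x_1(n+1)=-\zeta x_2(n)+w_1(n),\qquad x_2(n+1)=u(n)+w_2(n),\qquad s=x_1+x_2 .
\]
The zone is given by $s\ge0$ and a large box, and the cost on the zone is $s$. The variable $s$ may be read as quality given away above a product specification. The system has delay one and a single zero at $\zeta$. Here $v=u-\zeta x_2$, $\sigma=\sqrt2$, $\lambda=g=1$ and $\pi=(0,-1)$.

\subsection{Effect of the zero}

For $|\zeta|<1$, all three prices equal $\sqrt2$. For $|\zeta|>1$, the calculation following \eqref{eq:interp} gives $\klin=\sqrt{\zeta^2+1}$, while Theorem~\ref{thm:zeros} gives
\[
\kappa=\sqrt2\quad(\zeta<-1),\qquad\qquad\kappa=\frac{\sqrt2+\zeta\sqrt{\zeta^2+1}}{1+\zeta}\quad(\zeta>1).
\]
Table~\ref{tab} lists some values. The processes with $\zeta=3$ and $\zeta=-3$ have the same minimum variance, but their true prices differ by a factor of almost two. As $\zeta\to-\infty$, the ratio $\klin/\kappa$ is unbounded.

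\begin{table}[h]
\centering
\caption{Price of the back-off in the example}\label{tab}
\vspace{2mm}
\begin{tabular}{rccc}
\hline
Zero $\zeta$ & Delay bound $\kappa_0$ & Optimal price $\kappa$ & Minimum variance $\klin$\\\hline
$0.5$ & 1.414 & 1.414 & 1.414\\
$3$ & 1.414 & 2.725 & 3.162\\
$-3$ & 1.414 & 1.414 & 3.162\\
$-10$ & 1.414 & 1.414 & 10.050\\\hline
\end{tabular}
\end{table}

\subsection{Comparison with linear control}

For $\zeta<-1$ the advantage over linear control can be checked directly. Disregard the box, put $e=x_2-\sqrt2\rho/(1-\zeta)$, and apply the one-sided law
\[
v=\sqrt2\rho+|\zeta|\,e_+ .
\]
Since $s(n+1)=v(n)+w_1(n)+w_2(n)$, the limit is violated with probability at most $Q(\rho/\theta)\le\alpha$. Moreover $e(n+1)=|\zeta|(-e(n))_++w_2(n)$, so that $(-e(n+1))_+\le(-w_2(n))_+$. The average of $s$ is therefore at most
\[
\sqrt2\rho+\frac{|\zeta|(|\zeta|+1)}{\sqrt{2\pi}}\,\theta .
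\]
A linear controller has to move $s$ in both directions to stabilize the zero dynamics. The one-sided law waits until the unstable mode changes sign, and then corrects it by moving away from the limit. The $O(\theta)$ term grows with $|\zeta|$, so this bound shows a gain only when the risk is small enough.

\section{Concluding remarks}

For controllable linear Gaussian systems with a polytopic zone and a convex cost, at small noise and exponentially small risk, the trade-off between zone violations and profit reduces to a steady-state optimization over one family of zones. A nominal EMPC built on these zones is within $O(\theta)$ of the best causal controller. At a regular vertex, the minimum-variance price is correct only for minimum-phase systems, and the delay bound is attained unless there is an adverse zero.

Three questions remain. When an adverse zero occurs together with other non-minimum-phase zeros, we have bounds on $\kappa$ but no closed formula. For nonlinear systems with an adverse zero, the two bounds of Theorem~\ref{thm:nl} differ. Finally, although $O(\log(1/\theta))$ iterations of Algorithm~\ref{alg} suffice, the number of inequalities can grow quickly, so cheaper approximations are needed for large systems.

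\end{document}
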